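\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}

\title{The Value of Distorted Information When Followers Adapt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader who distorts the messages between two followers should expect them to adapt. Chang et al.\ (2019) proved that, for fixed finite-memory policies in a finite discounted game, the leader's value is a power series in the two error probabilities. We find the exact worst-case region of absolute convergence of this series, for policies of any memory. We then determine how much of the series survives when followers re-optimize with perfect memory and the error probabilities, of size $\eta$, tend to zero along a ray. If one follower re-optimizes against zero-memory policies of the other agents, his value agrees to every order with a convergent power series. For almost every reward of that follower the leader's value does too, with remainder at most $\exp(-c\log^2(1/\eta))$. This rate is sharp up to the constant $c$, and the value can be nondifferentiable on a dense set. If both followers jointly maximize a common reward against a zero-memory leader, their value has a first-order expansion with remainder $O(\eta^{1+\gamma})$ for some $\gamma>0$. A second-order expansion need not exist: every $\gamma\in(0,1)$ occurs as the exact exponent in a game with 24 states.
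\end{abstract}

\section{Introduction}

Consider two groups of militants, each watching part of an opposing army and reporting what it sees to the other. The army can pay to corrupt these reports. If the groups keep their old procedures, the army's return comes from the mistakes those procedures now produce. Groups that know their reports to be unreliable will do better than that. They will compare new reports with old ones, discard implausible ones, and prefer plans that tolerate a misunderstanding. Allied units sharing a poor radio link behave in the same way. An estimate of the value of distorted information should allow for such responses.

Chang et al.\ (2019) modeled these situations as a partially observable stochastic game with a leader and two followers, whose two channels fail with probabilities $\epsilon_1$ and $\epsilon_2$. Their main result (Theorem 1 there) expands the leader's value, under fixed finite-memory policies, as a power series in $(\epsilon_1,\epsilon_2)$. For discount factor $\beta$, they prove convergence when $\epsilon_1,\epsilon_2<\min\{1,(1-\beta)/(8\beta)\}$. They connect the series to best responses through a stability radius proportional to the gap between the best policy and the next best. That gap is zero once policies of unbounded memory are admitted, and the best response can then change infinitely often as the error probabilities approach zero.

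In this paper we make their theorem sharp and extend it to followers who re-optimize at every level of distortion. The outcome depends on whether one follower adapts or both do.

\medskip
\noindent\textbf{Related Literature}. Series expansions for perturbed Markov chains go back to Schweitzer (1968). Ortiz et al.\ (2013) studied the effect of observation errors on a fixed finite-memory policy in a partially observable Markov decision process (POMDP), and Chang et al.\ (2019) use their error model. Kraske et al.\ (2026) compute how much observation error a fixed policy can tolerate. Ross et al.\ (2009) and Demirci et al.\ (2025) bound the sensitivity of POMDP values and policies to perturbations of the model. None of these works gives a higher-order expansion of an optimal value.

Near-optimality of finite windows was derived from filter stability by Kara and Y\"uksel (2022) and Golowich et al.\ (2022). The closest result to our setting is that of Song et al.\ (2025). For observations corrupted with probability $\delta<1/8$, they show that the error of a window-based belief decays by a factor $\sqrt{8\delta}$ per observation. Our Lemma \ref{window} is an estimate of the same kind. We prove it for completeness and do not count it as a contribution. For the entropy rate of a hidden Markov chain, where there is no control, Zuk et al.\ (2006) and Han and Marcus (2007) showed that finite windows determine the small-noise Taylor coefficients. Theorem \ref{one}(i) is an analogue for optimal control.

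We also borrow several classical ideas: the comparison of finitely many analytic value functions (Blackwell 1962), the QMDP decision rule (Littman et al.\ 1995), and the formula for the derivative of a maximum (Danskin 1967). The chain of confusable histories in Example \ref{exteam} is inspired by the electronic mail game of Rubinstein (1989).

\medskip
Our contributions are as follows. The first is elementary. The second and third are the main results and, to our knowledge, are new. In both, the error probabilities have size $\eta$ and tend to zero along a ray.
\begin{enumerate}[(i)]
\item For fixed policies of any memory, the series converges absolutely when $\beta(1+2\epsilon_1)(1+2\epsilon_2)<1$. This region and our bound on each coefficient are best possible.
\item Suppose one follower re-optimizes against zero-memory policies of the other agents. His value agrees to every order with the convergent series of a single policy. For almost every reward of that follower, the leader's value is within $\exp(-c\log^2(1/\eta))$ of the corresponding series, whatever the leader's reward. The rate is sharp up to $c$.
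\item Suppose both followers jointly maximize a common reward against a zero-memory leader. Their value has a first-order expansion with a remainder of explicit order $\eta^{1+\gamma_0}$. For every $\gamma\in(0,1)$ there is a game whose remainder has exact order $\eta^{1+\gamma}$.
\end{enumerate}

Section \ref{setup} describes the game. Section \ref{value} treats fixed policies, one adapting follower and two adapting followers in turn. Section \ref{discussion} interprets the results, and Section \ref{conclusion} lists open questions. Proofs are in Appendix A and the data of the examples are in Appendix B.

\section{The Game Setup}\label{setup}

We use the model of Chang et al.\ (2019), with a leader $L$ and followers $F_1$ and $F_2$.

\subsection{Model Assumptions}

All state and action spaces are finite, and $0<\beta<1$. The leader's policy is fixed. The followers know this policy, the data of the game and the error probabilities. An agent may remember his own observations and actions, but he does not observe rewards or the actions of others. Except in Proposition \ref{positive}, we make no positivity or mixing assumption on the transition probabilities.

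\subsection{Model Formulation}

The state at epoch $t=0,1,\dots$ is $s(t)=(s^L_1(t),s^L_2(t),s^F(t))\in S=S^L_1\times S^L_2\times S^F$. The law of $s(t+1)$ is determined by $s(t)$ and the three actions. The leader sees $s(t)$. Follower $i$ sees $s^L_i(t)$ and $s^F(t)$, and at each $t\ge1$ he receives a message $z^{F_i}(t)\in S^L_{3-i}$ on channel $i$. With probability $1-\epsilon_i$ the message equals $s^L_{3-i}(t)$. Otherwise an \emph{error} occurs, and the message is drawn from a fixed distribution on the other symbols, which may depend on $s^L_{3-i}(t)$. The channels use independent randomness, fresh at each epoch. We call
\[
o^1(t)=(s^L_1(t),z^{F_1}(t),s^F(t)),\qquad o^2(t)=(z^{F_2}(t),s^L_2(t),s^F(t))
\]
the followers' \emph{views}. A view is an element of $S$, and it equals the state unless there is an error.

In Theorem \ref{fixed} the initial state and initial private information may have any finitely supported law that does not depend on $\epsilon=(\epsilon_1,\epsilon_2)$. Elsewhere the initial state $s_0$ is known to all, and $o^1(0)=o^2(0)=s_0$.

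The \emph{history} of follower $i$ at epoch $t$ is the list $(a^i(0),o^i(1),\dots,a^i(t-1),o^i(t))$ of his actions and views, and similarly for the leader. A \emph{policy} maps histories to distributions on actions, so it has perfect memory unless we say otherwise. Policies form a compact metrizable space under pointwise convergence. The \emph{$m$-record} consists of the last $2m-1$ entries of the history, or of the whole history if $t<m$. A policy has \emph{memory $m$} if it depends only on the $m$-record. A \emph{zero-memory} policy, which may be randomized, depends only on the current view (for the leader, the current state).

Agent $j$ has a reward $r^j$, a function of the state and the three actions. His value under the policy triple $\delta$ is
\[
v^j_\delta(\epsilon)=E\sum_{t\ge0}\beta^t r^j\bigl(s(t),a^L(t),a^1(t),a^2(t)\bigr).
\]
It is continuous in $\delta$, so all maxima below are attained. We write $\|\cdot\|$ for the maximum norm. ``Almost every reward'' refers to Lebesgue measure, with all other data fixed.

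\section{Value of Distorted Information}\label{value}

\subsection{The Power Series for Fixed Policies}

\begin{theorem}\label{fixed}
Let $\delta$ be any policy triple and let $\|r^L\|\le M$. There are coefficients $\alpha^{k,l}$, continuous in $\delta$, with
\begin{equation}\label{coef}
|\alpha^{k,l}|\le M\,2^{k+l}\sum_{t\ge0}\binom tk\binom tl\beta^t ,
\end{equation}
such that $v^L_\delta(\epsilon)=\sum_{k,l\ge0}\alpha^{k,l}\epsilon_1^k\epsilon_2^l$, with absolute convergence, at every $\epsilon\in[0,1]^2$ satisfying
\begin{equation}\label{region}
\beta(1+2\epsilon_1)(1+2\epsilon_2)<1 .
\end{equation}
For each $\beta$ and $M>0$, a single game with zero-memory policies attains equality in \eqref{coef} for all $k,l$. Its series converges absolutely at no other point of $[0,1]^2$.
\end{theorem}

Region \eqref{region} contains the square of Chang et al.\ (2019), because $(1+3\beta)^2<16\beta$ for $1/9<\beta<1$. It replaces their radius $(1-\beta)/(8\beta)$ by $(1-\beta)/(2\beta)$ on the axes and by $(\beta^{-1/2}-1)/2$ on the diagonal. It also shows that their threshold $\beta\le1/9$ for the whole open square is exact.

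From now on we fix a direction $d\in[0,1]^2$, put $\epsilon=\eta d$, and write $v^j_\delta(\eta)=\sum_n\alpha^j_n(\delta)\eta^n$. Choose $\eta_0\in(0,1)$ with $\beta(1+2\eta_0)^2<1$ and let $C_0=1/(1-\beta(1+2\eta_0)^2)$. Theorem \ref{fixed} applies to the reward of any agent and gives $\sum_n|\alpha_n^j(\delta)|\eta_0^n\le C_0\|r^j\|$. Hence, uniformly over all policies,
\begin{equation}\label{tail}
\Bigl|v^j_\delta(\eta)-\sum_{n\le k}\alpha^j_n(\delta)\eta^n\Bigr|\le C_0\|r^j\|(\eta/\eta_0)^{k+1},\qquad 0\le\eta\le\eta_0 .
\end{equation}

A direction has to be fixed once followers adapt. Suppose follower 1 decides at epoch 0 which follower must guess a fair coin from his message at epoch 1, with a unit penalty for a wrong guess. The optimal value near the origin is $-\beta\min\{\epsilon_1,\epsilon_2\}$, which has no bivariate expansion.

\subsection{The Power Series When One Follower Adapts}

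Let the leader and follower 2 use fixed zero-memory policies, and index values by the policy $\pi$ of follower 1. This covers the case in which follower 2 only sends reports. Put $V(\eta)=\max_\pi v^{F_1}_\pi(\eta)$, and call a maximizer a \emph{best response} at $\eta$. If $r^L=\pm r^{F_1}$, the leader's value under a best response is $\pm V(\eta)$.

\begin{theorem}\label{one}
Assume that the leader and follower 2 use fixed zero-memory policies.
\begin{enumerate}[(i)]
\item For every $r^{F_1}$ there is a deterministic policy $\pi_\infty$, independent of $\eta$, such that for every $k\ge0$,
\[
V(\eta)=\sum_{n\le k}\alpha_n^{F_1}(\pi_\infty)\,\eta^n+O(\eta^{k+1})\qquad(\eta\downarrow0).
\]
Some deterministic policy with memory $2k+1$ has the same coefficients through order $k$.
\item For almost every $r^{F_1}$, the policy $\pi_\infty$ and constants $c,\eta_1>0$ can be chosen so that
\[
\Bigl|v^L_{\pi_\eta}(\eta)-\sum_{n\ge0}\alpha^L_n(\pi_\infty)\,\eta^n\Bigr|\le\|r^L\|\,e^{-c\log^2(1/\eta)}
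\]
for every $0<\eta<\eta_1$, every best response $\pi_\eta$ at $\eta$ and every leader reward $r^L$.
\item For every $\beta$ there are a game, with $d=(1,1)$, and a nonempty open set of rewards $r^{F_1}$ for which the following hold. The function $V$ is nondifferentiable on a dense subset of $(0,1/2)$. There is a constant $C$ such that each fixed policy $\pi$ satisfies $V(\eta)-v_\pi^{F_1}(\eta)\ge e^{-C\log^2(1/\eta)}$ for all sufficiently small $\eta>0$.
\end{enumerate}
\end{theorem}

The series in (i) and (ii) belong to a fixed policy, so they converge whenever $\eta d$ satisfies \eqref{region}. Taking $r^L=r^{F_1}$ in (iii) shows that the remainder in (ii) is sharp up to the constant $c$. Part (iii) also shows that infinite differentiability, which holds for fixed policies, can fail on every subinterval of $(0,1/2)$ when a follower adapts.

The policy in (ii) is explicit. Follower 1 takes the limit, as $\eta\downarrow0$, of his posterior on the current state. He then maximizes the expected action value of the error-free problem under this limit. In other words, he applies the QMDP rule to the explanations of his history that need the fewest errors.

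The proof compares best responses with policies of short memory. Let $b_t$ be follower 1's posterior on $s(t)$. For $t\ge m$, let $\hat b_t$ be the posterior computed from the $m$-record alone, as if $s(t-m+1)$ had a uniform prior. For $t<m$, let $\hat b_t=b_t$.

\begin{lemma}\label{window}
In the setting of Theorem \ref{one}, let $m=2k+1$ and $0<\eta<1$. Under every policy of follower 1 and at every epoch, $E\|b_t-\hat b_t\|_1\le|S|(4\eta)^{k+1}$.
\end{lemma}

Part (i) follows from the lemma, compactness and Theorem \ref{fixed}. Part (ii) needs more, because a policy that is nearly optimal for the follower may give the leader a very different payoff. We show that for almost every reward the follower's preferences at all $m$-records are strict, by a margin that is at worst exponentially small in $m$. This pins down his actions and lets $m$ grow like $\log(1/\eta)$. Part (iii) uses the following game.

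\begin{example}[\textit{An Asymmetric Channel}]\label{exone}
The army adopts one of two postures and keeps it. Follower 1 guesses the posture at every epoch. An error always disguises the first posture as the second, but it disguises the second as the first only half of the time. After $i$ reports of the first posture and $j$ of the second, the likelihood ratio is $2^i(\eta/(1-\eta))^{j-i}$. Different histories therefore reverse the optimal guess at a dense set of error probabilities. For small $\eta$, departing from a strict majority of the reports is worthwhile only after about $\log_2(1/\eta)$ errors.
\end{example}

\subsection{The Expansion When Both Followers Adapt}

Now let $r^{F_1}=r^{F_2}=r^F$, as in the examples of Chang et al.\ (2019), and let the leader use a fixed zero-memory policy. In this subsection $V(\eta)$ is the maximum of the followers' common value $v^F_\delta(\eta)$ over all pairs $\delta$ of follower policies. Each follower still acts on his own history. Let $\bar P(s'|s,a)$ be the transition law under the followers' joint action $a$, averaged over the leader's action. Let $p_{\min}$ be its smallest positive entry, and put
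\[
\gamma_0=\frac{\log\beta}{\log(\beta p_{\min})}\in(0,1].
\]

\begin{theorem}\label{two}
Assume that the followers jointly maximize a common reward against a fixed zero-memory leader policy.
\begin{enumerate}[(i)]
\item For every $r^F$ there is a number $\alpha$ such that $V(\eta)=V(0)+\alpha\eta+O(\eta^{1+\gamma_0})$. For almost every $r^F$ and every $r^L$, the leader's value under optimal pairs is $v_0+v_1\eta+o(\eta)$, where $v_0$ and $v_1$ do not depend on the optimal pairs chosen.
\item For all $\beta,\gamma\in(0,1)$ there are a game with 24 states, with $d=(1,1)$, and constants $c,C>0$ such that, for all sufficiently small $\eta$,
\[
c\,\eta^{1+\gamma}\le V(\eta)-V(0)-\alpha\eta\le C\eta^{1+\gamma}.
\]
\end{enumerate}
\end{theorem}

Thus the leader's value need not have a second-order expansion, even if the game is zero-sum or totally cooperative ($r^L=\mp r^F$).

\begin{example}[\textit{A Lasting Misunderstanding}]\label{exteam}
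Follower 2 may see a short-lived indication of which of two plans is better. An error erases his report of it. The followers pay heavily for adopting opposite plans. If follower 1 has heard nothing, he can stand down, which is right if there was no indication, or hedge, which is better if he missed one. The engagement tends to end quickly when there was no indication. Its continuation is therefore evidence of a missed report, and hedging becomes worthwhile after a time of order $\log(1/\eta)$. Discounting over this time produces the fractional power.
\end{example}

In Example \ref{exteam} the fractional power remains if follower 2 is held to a suitable fixed policy with memory 2 (see the end of the proof). So Theorem \ref{one}(i) does not extend to arbitrary finite-memory policies of follower 2.

The example has both zero transition probabilities and ties between joint actions. When neither is present, the series of Theorem \ref{fixed} is exact near the origin.

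\begin{proposition}\label{positive}
In the setting of Theorem \ref{two}, assume that all entries of $\bar P$ are positive and that the error-free problem has a unique optimal joint action $a^*(s)$ in each state. Let $\delta^*$ be the pair in which follower $i$ plays his component of $a^*(o^i(t))$. For all sufficiently small $\epsilon_1$ and $\epsilon_2$, the pair $\delta^*$ is optimal, and every optimal pair gives the leader the value $v^L_{\delta^*}(\epsilon)$.
\end{proposition}

\section{Discussion}\label{discussion}

The difference between Theorems \ref{one} and \ref{two} comes from what a follower needs to learn. Against zero-memory agents he needs only the current state. Two explanations of his history that disagree about the state for $2k+1$ epochs cannot both involve at most $k$ errors during those epochs, so long-lasting doubt is very unlikely. A follower with an adaptive partner must also predict what the partner remembers. One error can leave their memories in disagreement indefinitely, although all later views are correct.

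Chang et al.\ (2019) propose to guide investment by the signs of low-order coefficients. Under the assumptions of Theorem \ref{one}(ii), such a rule remains valid against an adapting follower if the coefficients are those of $\pi_\infty$. The first nonzero $\alpha_n^L(\pi_\infty)$ with $n\ge1$, if there is one, tells whether a small distortion helps or hurts the leader. Against an adapting team, Theorem \ref{two} supports the first-order rule and shows that higher-order rules need further assumptions, such as those of Proposition \ref{positive}.

\section{Conclusions and Future Research Directions}\label{conclusion}

We have given the sharp form of the power series for fixed policies. Along a ray, and against zero-memory policies of the remaining agents, the optimal value of one follower can be expanded to every order. The optimal value of a team of two can in general be expanded only to first order.

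Two questions remain open. The rewards in Example \ref{exteam} are not generic, and we do not know whether a team's value has higher-order expansions for almost every reward when $\bar P$ has zero entries. We have also not treated equilibria between two adapting followers whose rewards differ.

\section*{Appendix A: Technical Appendices}

\begin{proof}[PROOF OF THEOREM \ref{fixed}]
Draw the error indicators of both channels in advance. Given their values $e=(e_{iu})\in\{0,1\}^{2\times t}$ at epochs $u=1,\dots,t$, the expected reward at epoch $t$ is a number $F_t(e)\in[-M,M]$. It does not depend on $\epsilon$, and it is a polynomial in finitely many action probabilities. The expected reward at epoch $t$ is
\[
\sum_eF_t(e)\prod_{i=1}^2\prod_{u=1}^t\epsilon_i^{e_{iu}}(1-\epsilon_i)^{1-e_{iu}} .
\]
Replacing $F_t(e)$ by $M$ and $1-\epsilon_i$ by $1+\epsilon_i$ bounds every coefficient of this polynomial in absolute value. The result is $M(1+2\epsilon_1)^t(1+2\epsilon_2)^t$. Multiply by $\beta^t$ and sum over $t$. This gives \eqref{coef}, and on \eqref{region} it gives absolute convergence and justifies the rearrangement. Each $\alpha^{k,l}$ is a uniformly convergent sum of continuous functions of $\delta$.

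For sharpness, let all three state components and both followers' actions take values in $\{1,-1\}$. All components start at $1$, and the leader's components stay there. Each follower plays the entry of his view that comes from the channel. Put $s^F(t+1)=s^F(t)a^1(t)a^2(t)$ and $r^L=Ms^Fa^1a^2$. Every error reverses the sign of the reward, so
\[
v^L_\delta(\epsilon)=M\sum_{t\ge0}\beta^t(1-2\epsilon_1)^t(1-2\epsilon_2)^t .
\]
Here $\alpha^{k,l}$ is $(-1)^{k+l}$ times the right side of \eqref{coef}. Thus $\sum|\alpha^{k,l}|\epsilon_1^k\epsilon_2^l=M\sum_t[\beta(1+2\epsilon_1)(1+2\epsilon_2)]^t$, which is finite only on \eqref{region}.
\end{proof}

\noindent\textbf{Notation for Lemma \ref{window} and Theorem \ref{one}.} Let $A$ be follower 1's action set. Given $s(t)$, the actions of the other two agents at epoch $t$ are independent of the past and of follower 1's view and action. Averaging over them gives a POMDP with reward $R_\eta(s,a)$, transition law $P_\eta(s'|s,a)$ and observation law $O_\eta(o|s)$, all affine in $\eta\in[0,1]$. At epoch 0 there are no errors, so $R_0$ and $P_0$ apply there.

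\begin{proof}[PROOF OF LEMMA \ref{window}]
Let $t\ge m$, and condition throughout on follower 1's history up to and including $a^1(t-m)$. His policy then becomes a policy for the next $m$ epochs. Write $X=(X_1,\dots,X_m)$ for the states at these epochs and $w=(o_1,a_1,\dots,a_{m-1},o_m)$ for the record. Let $b^x_w$ be the law of $X_m$ given $w$ and $X_1=x$. It does not depend on the prior of $X_1$.

Let $P^u$ and $E^u$ refer to the same policy with $X_1$ uniform. We have $b_t=E[b_w^{X_1}|w]$, and any law on $S$ is at most $|S|$ times the uniform law. By convexity of the norm,
\[
E\|b_t-\hat b_t\|_1\le E\|b_w^{X_1}-\hat b_t\|_1\le|S|\,E^u\|b^{X_1}_w-\hat b_t\|_1 .
\]
Under $P^u$, the law of $X$ given $w$ is proportional to $\prod_jO_\eta(o_j|x_j)\prod_jP_\eta(x_{j+1}|x_j,a_j)$. It is therefore the law of a time-inhomogeneous Markov chain. Let $X'$ be a copy of $X$, conditionally independent given $w$, and let $N$ be the event that $X_j\ne X'_j$ for all $j$. Exchanging the two paths after their first meeting gives the coupling inequality
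\[
\|b_w^{X_1}-b_w^{X_1'}\|_1\le2P^u(N\mid w,X_1,X'_1).
\]
Since $\hat b_t=E^u[b_w^{X'_1}|w,X_1]$, it follows that $E^u\|b^{X_1}_w-\hat b_t\|_1\le2P^u(N)$.

On $N$, at each of the $2k+1$ epochs at least one path differs from the view. So one path differs from the views at least $k+1$ times. The pairs $(X,w)$ and $(X',w)$ have the same law, in which errors are independent and have probability at most $\eta$. Hence $P^u(N)\le2\binom{2k+1}{k+1}\eta^{k+1}\le2\cdot4^k\eta^{k+1}$.
\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{one}]
Let $M=\|r^{F_1}\|$. Let $q_t(a)$ be follower 1's optimal continuation value if he takes action $a$ at his epoch-$t$ history. Telescoping the Bellman equation gives, for every policy $\pi$,
\begin{equation}\label{regret}
V(\eta)-v^{F_1}_\pi(\eta)=\sum_{t\ge0}\beta^tE_\pi\Bigl[\max_aq_t(a)-q_t(a^1(t))\Bigr].
\end{equation}
In particular, a best response almost surely maximizes $q_t$ at every epoch. For $t\ge1$ we have $q_t(a)=Q_\eta(b_t,a)$, where $Q_\eta(\cdot,a)$ is a supremum of linear functions with coefficients bounded by $M/(1-\beta)$. It is Lipschitz in $\|\cdot\|_1$ with that constant.

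\medskip
\noindent\emph{Part (i).} Let $D_k$ be the finite set of deterministic policies with memory $2k+1$. For each $\eta$, the policy that maximizes $q_0$ at epoch 0 and $Q_\eta(\hat b_t,\cdot)$ afterwards lies in $D_k$. By \eqref{regret} and Lemma \ref{window},
\[
0\le V(\eta)-\max_{\pi\in D_k}v^{F_1}_\pi(\eta)\le\frac{2M|S|}{(1-\beta)^2}(4\eta)^{k+1}.
\]
The functions $v_\pi^{F_1}$ are analytic at 0, so the difference of any two has constant sign, or vanishes, on some interval $(0,\eta')$. One policy $\pi_k\in D_k$ therefore attains the maximum over $D_k$ for all small $\eta$, and $V(\eta)=v^{F_1}_{\pi_k}(\eta)+O(\eta^{k+1})$. It follows that $\alpha^{F_1}_n(\pi_k)$ is the same for all $k\ge n$. Let $\pi_\infty$ be a subsequential limit of $(\pi_k)$. It is deterministic, and continuity of the coefficients gives $\alpha_n^{F_1}(\pi_\infty)=\alpha_n^{F_1}(\pi_k)$ for $k\ge n$.

\medskip
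\noindent\emph{Part (ii).} Assume $\|r^L\|\le1$ and put $m=2k+1$. The constants $C_1,C_2,\dots$ below do not depend on $k$, $t$, $\eta$, $r^L$ or the best response.

\emph{Step 1: Action values.} Let $G(s,a)$ be the optimal action-value function of the fully observed problem $(R_0,P_0)$, and write $G_a=G(\cdot,a)$. Then
\begin{equation}\label{qmdp}
|q_t(a)-b_t\cdot G_a|\le C_1\eta .
\end{equation}
To see this, start from a state with law $b_t$, take action $a$, and follow any continuation policy. Couple this process with its error-free version until the first error. An error occurs within the first $n+1$ epochs with probability at most $2(n+1)\eta$, so the two values differ by at most $4M\eta/(1-\beta)^2$. In the error-free version the state is seen from the next epoch on, so the best continuation is worth $b_t\cdot G_a$.

\emph{Step 2: Limiting beliefs.} At an $m$-record $w$, the belief $\hat b_t$ is the normalization of a vector $p_w(\eta)$. Its entries are sums, over at most $|S|^m$ state paths in total, of products of at most $2m$ entries of $P_0$, $P_\eta$ and $O_\eta$. Records with $p_w\equiv0$ never occur, and we ignore them.

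Each factor is an affine map from $[0,1]$ to $[0,1]$, so the absolute values of its two coefficients sum to at most 2. Unless the factor vanishes identically, its lowest-order nonzero coefficient is at least some fixed $\kappa\in(0,1]$. The lowest-order terms of $p_w$ therefore do not cancel. For some $n\geq0$ and all $\eta\in(0,1)$,
\[
p_w(\eta)=\eta^n\bigl(u_w+\eta f_w(\eta)\bigr),\qquad u_w\ge0,\quad\|u_w\|_1\ge\kappa^{2m},\quad\|f_w(\eta)\|_1\le(4|S|)^m .
\]
Put $b^0_w=u_w/\|u_w\|_1$. This vector does not depend on the rewards, and
\begin{equation}\label{limit}
\|\hat b_t-b^0_w\|_1\le2(4|S|/\kappa^2)^m\eta\le C_2^m\eta .
\end{equation}

\emph{Step 3: Margins.} Let $\Gamma=2|S||A|$. We claim that for almost every $r^{F_1}$ there is a $k_0$ such that
\begin{equation}\label{margin}
|b^0_w\cdot(G_a-G_{a'})|\ge\Gamma^{-m}\quad\text{for all $k\ge k_0$, all $m$-records $w$ and all $a\ne a'$.}
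\end{equation}
First regard $G$ as a free point of a fixed cube in $\mathbb R^{S\times A}$. Each linear form in \eqref{margin} has a coefficient of at least $1/|S|$. So it violates the bound on a set of measure $O(\Gamma^{-m})$, uniformly in $w$. There are at most $2(|S||A|)^m$ records, so the total measure for a given $m$ is $O(2^{-m})$. By the Borel--Cantelli lemma, applied in countably many cubes, the points $G$ for which no $k_0$ exists form a null set.

The Bellman equation
\[
R_0(s,a)=G(s,a)-\beta\sum_{s'}P_0(s'|s,a)\max_{a'}G(s',a')
\]
expresses $R_0$ as a Lipschitz function of $G$ on $\mathbb R^{S\times A}$, so the corresponding rewards $R_0$ form a null set. Finally, the linear map $r^{F_1}\mapsto R_0$ is onto, as one sees from rewards that depend only on the state and follower 1's action. The preimage of a null set under this map is null, which proves the claim.

\emph{Step 4: Comparison with best responses.} Fix a reward satisfying \eqref{margin}. Let $\hat\pi_k$ maximize $b^0_w\cdot G_a$ at each $m$-record $w$, using a fixed order on $A$ to settle ties and records that never occur. Let $\pi_\infty$ apply the same rule to the whole history. The two policies agree before epoch $m$, so $\hat\pi_k\to\pi_\infty$.

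By \eqref{qmdp} and \eqref{limit}, there is a $C_3$ such that for $\eta\le C_3^{-(k+1)}$,
\[
|q_t(a)-b^0_w\cdot G_a|\le\tfrac14\Gamma^{-m}+\|G\|\,\|b_t-\hat b_t\|_1 .
\]
Let $k\ge k_0$. By \eqref{margin}, a best response $\pi_\eta$ can depart from $\hat\pi_k$ at epoch $t$ only if $\|G\|\|b_t-\hat b_t\|_1\ge\Gamma^{-m}/4$, apart from a null event. By Lemma \ref{window} and Markov's inequality, this has probability at most
\[
4\|G\|\,\Gamma^m|S|(4\eta)^{k+1}\le(C_4\eta)^{k+1}
\]
under $\pi_\eta$. Couple the plays of the two policies until the first departure. They differ by epoch $t$ with probability at most $(t+1)(C_4\eta)^{k+1}$. Therefore
\begin{equation}\label{close}
|v^L_{\pi_\eta}(\eta)-v^L_{\hat\pi_k}(\eta)|\le\frac{2(C_4\eta)^{k+1}}{(1-\beta)^2}\qquad\text{for }k\ge k_0,\ 0<\eta\le C_3^{-(k+1)} .
\end{equation}

\emph{Step 5: Choice of $k$.} Apply \eqref{close} to $k$ and to any $k'\ge k$, and let $\eta\downarrow0$. This shows that $\alpha_n^L(\hat\pi_k)=\alpha_n^L(\hat\pi_{k'})$ for $n\le k$. By continuity, these coefficients also equal $\alpha^L_n(\pi_\infty)$. Hence \eqref{tail} gives $|v^L_{\hat\pi_k}(\eta)-v^L_{\pi_\infty}(\eta)|\le2C_0(\eta/\eta_0)^{k+1}$. Together with \eqref{close}, this yields a constant $C_5>1$ with
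\[
|v^L_{\pi_\eta}(\eta)-v^L_{\pi_\infty}(\eta)|\le(C_5\eta)^{k+1}\qquad\text{for }k\ge k_0,\ 0<\eta\le C_5^{-(k+1)} .
\]
For small $\eta$, take $k+1=\lfloor\log(1/\eta)/\log C_5\rfloor$. This proves the bound in (ii). The case $r^L=r^{F_1}$ shows that this $\pi_\infty$ also satisfies (i).

\medskip
\noindent\emph{Part (iii).} Use Example \ref{exone}, as specified in Appendix B. Actions affect neither states nor messages, so each guess is optimized separately. A message $*$ reveals that $x=-$. A given string of $i$ messages $+$ and $j$ messages $-$ has probability
\[
P_+=(1-\eta)^i\eta^j\ \text{ if }x=+,\qquad P_-=(\eta/2)^i(1-\eta)^j\ \text{ if }x=- .
\]
On this string, guessing $-$ contributes an expected loss $g_+P_+/2$ and guessing $+$ contributes $g_-P_-/2$. Up to an additive constant,
\begin{equation}\label{kinks}
V(\eta)=-\frac12\sum_{i+j\ge1}\beta^{i+j}\binom{i+j}{i}\min\{g_+P_+,\,g_-P_-\}.
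\end{equation}
With $\omega=\eta/(1-\eta)$, the ratio of the two losses is $(g_+/g_-)2^i\omega^{j-i}$. For $j>i$ they cross, with different derivatives, where
\[
\log_2(1/\omega)=\frac{i+\log_2(g_+/g_-)}{j-i}.
\]
These crossing points are dense in $(0,1/2)$.

Around a crossing point take a closed interval $I\subset(0,1)$ of length $\theta$, with $\beta(1+\theta)<1$. On $I$ we have $|P'_\pm|\le C_I(i+j)P_\pm$ for a constant $C_I$, and $\sum_{i+j=t}\binom ti\sup_IP_\pm\le(1+\theta)^t$. The Lipschitz constants of the terms of \eqref{kinks} on $I$ are thus summable, and one-sided derivatives may be taken termwise. The derivative of each minimum has a nonpositive jump at the crossing point, and at least one jump is negative. So $V$ is not differentiable there.

Now fix $\pi$. Its probability of guessing $+$ after a given string does not depend on $\eta$. If this probability is positive for some string with $j>i$, then $V-v_\pi^{F_1}$ is at least a positive multiple of $\eta^i$ for small $\eta$, which suffices. Otherwise $\pi$ guesses $-$ whenever $j>i$. For small $\eta$ take $i=\lceil\log_2(2g_-/(g_+\omega))\rceil$ and $j=i+1$. Then $g_+P_+\ge2g_-P_-$, and one such string already gives
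\[
V(\eta)-v_\pi^{F_1}(\eta)\ge\tfrac14g_+\beta^{2i+1}(1-\eta)^i\eta^{i+1}=\eta^{(1+o(1))\log_2(1/\eta)} .\qedhere
\]
\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{two}]
\emph{Part (i).} At $\eta=0$ both followers see the state, so their problem is a Markov decision process. Let $G(s,a)$ be its optimal action-value function, let $a^*(s)$ be a maximizer, and put $\Delta(s,a)=G(s,a^*(s))-G(s,a)\ge0$. Write $a(t)=(a^1(t),a^2(t))$. Telescoping gives, for every pair $\delta$ and every $\eta$,
\begin{equation}\label{gap}
v^F_\delta(\eta)=V(0)-\sum_{t\ge0}\beta^tE\,\Delta(s(t),a(t)).
\end{equation}
Let $\alpha$ be the maximum of $\alpha_1^F(\delta)$ over the compact set of pairs with $v^F_\delta(0)=V(0)$. By \eqref{tail}, $V(\eta)\ge V(0)+\alpha\eta-O(\eta^2)$.

For the upper bound, take a deterministic pair $\delta$ that is optimal at $\eta$. One exists because the value of a randomized pair is an average of values of deterministic pairs. The implied constants below do not depend on $\delta$. By \eqref{tail} with $k=0$,
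\[
v^F_\delta(0)\ge V(\eta)-O(\eta)\ge V(0)-O(\eta).
\]
Let $T$ be the first epoch at which $\delta$, played without errors, has $\Delta>0$ with positive probability. If there is none, then $v_\delta^F(0)=V(0)$, and \eqref{tail} gives $V(\eta)\le V(0)+\alpha\eta+O(\eta^2)$.

Otherwise some state path of probability at least $p_{\min}^T$ incurs at epoch $T$ at least the smallest positive value of $\Delta$. By \eqref{gap}, $(\beta p_{\min})^T=O(\eta)$, that is, $\beta^T=O(\eta^{\gamma_0})$. Let $\delta'$ agree with $\delta$ before epoch $T$, and from then on let each follower play his component of $a^*$ at his current view. Then $v^F_{\delta'}(0)=V(0)$. From epoch $T$ on, $\delta'$ has $\Delta>0$ only at epochs with an error. So \eqref{gap} and \eqref{tail} give
\[
V(\eta)\le v^F_{\delta'}(\eta)+O(\eta\beta^T)\le V(0)+\alpha\eta+O(\eta^{1+\gamma_0}).
\]

For the leader's value, write $V(\eta;r)$ and $\alpha(r)$ to show the dependence on $r=r^F$. The function $V(0;\cdot)$ is a maximum of finitely many linear functions. The complement of finitely many hyperplanes is therefore covered by countably many open balls, on each of which $V(0;\cdot)$ equals a linear function $\Lambda$. On such a ball the convex functions $W_\eta=(V(\eta;\cdot)-\Lambda)/\eta$ converge pointwise to $\alpha(\cdot)$. So $\alpha(\cdot)$ is convex there, and differentiable almost everywhere.

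Let $r$ be a point of differentiability, and let $\delta_\eta$ be optimal for $r$ at $\eta$. For real $\theta$ we have $V(\eta;r+\theta r^L)\ge V(\eta;r)+\theta v^L_{\delta_\eta}(\eta)$. For small $|\theta|$ this reads
\[
\theta\,\frac{v^L_{\delta_\eta}(\eta)-\Lambda(r^L)}{\eta}\le W_\eta(r+\theta r^L)-W_\eta(r).
\]
Let $\eta\downarrow0$, and then let $\theta\to0$ from each side. The claim follows with $v_0=\Lambda(r^L)$ and $v_1=\nabla\alpha(r)\cdot r^L$.

\medskip
\noindent\emph{Part (ii).} Use Example \ref{exteam}, as specified in Appendix B, and let $0<\eta\le1/64$. Define
\[
\nu_t=p(\rho/2)^{t-1}\ \ (t\ge1),\qquad\lambda_1=(1-p)\eta,\qquad\lambda_t=(1-p)\eta2^{-t}\ \ (t\ge2),
\]
\[
L_t=64\eta\nu_t+2\lambda_t+\min\{\lambda_t,\nu_t\}.
\]
Since $p=1/64$, we have $L_t\le8\eta2^{-t}$. We show that
\begin{equation}\label{formula}
V(\eta)=-\sum_{t\ge1}\beta^tL_t+O(\eta^2).
\end{equation}

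\emph{Step 1: Removing the coin.} Given follower 2's history and action, his guess of $y(t)$ is wrong with probability at least $\eta$, with equality if he copies his message. The guess does not affect transitions. We may therefore replace the loss by $\ell(a^1,a^2)+\eta\chi(x,a^2)$. In this reduced problem the coins, the messages about them and all private randomization are independent of the remaining sources of randomness. By conditioning on them, it suffices to consider deterministic policies that ignore them. While the game is on, follower 2's action is then a function of the word $x(1)\cdots x(t)$, and follower 1's action is a function of the word of messages he has received.

\emph{Step 2: A good pair.} Follower 2 always plays $x(1)$. Once follower 1 has received a sign, he plays it. Until then he plays $0$ if $\lambda_t\le\nu_t$ and $h$ otherwise.

The event that $x(1)=0$ and the game is on at $t$ has probability $\nu_t$. On it the loss is $64\eta$ if follower 1 plays $0$, and $1+64\eta$ if he plays $h$. If $x(1)$ is a sign, a loss occurs only when follower 1 has received no sign, and it is then $3$ or $2$ respectively. For $t=1$ this has probability $\lambda_1$. For $t\ge2$ there are two cases. If $x(2)\ne0$, the first two messages must both be wrong, which has probability at most $\eta^2$. If $x(2)=0$, the first message must be wrong and the game must stay on, and the total probability is $(1-p)\cdot\frac12\cdot\eta\cdot2^{-(t-1)}=\lambda_t$. The expected loss at epoch $t$ is therefore at most $L_t+3\eta^2$.

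\emph{Step 3: A bound for every pair.} Fix a deterministic pair and an epoch $t\geq1$. For $-t\le j\le t$, let $w_j$ be the word of length $t$ made of $|j|$ copies of the sign of $j$ followed by zeros. Let $a^i_j$ be follower $i$'s action at epoch $t$ when the game is on and his word is $w_j$. Call epoch $t$ \emph{regular} if $a^1_0\in\{0,h\}$ and, for every $j\ne0$, both $a^1_j$ and $a^2_j$ equal the sign of $j$.

Consider the following disjoint events. In both, the game is on at $t$ and the true word is $w_j$.
\begin{itemize}
\item $E_j$: channel 1 has made no error, so follower 1's word is $w_j$.
\item $E'_j$, for $j\ne0$: the only error of channel 1 was at epoch $|j|$, so follower 1's word is $w_{j-\sgn j}$.
\end{itemize}
Assume that epochs $1,\dots,t-1$ are regular, and put $\theta_t=(1-\eta)^t$. When both words begin with the same sign, both followers have played that sign and the game has stayed on. With the words of $E'_{\pm1}$, the game survives each epoch with probability $1/2$. With those of $E_0$, it survives with probability at least $\rho/2$. Each true word $w_j$ with $j\ne0$ has probability at least $(1-p)2^{-t}$. Consequently
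\begin{gather}
P(E_0)\ge\theta_t\nu_t,\qquad P(E'_{\pm1})\ge\theta_t\lambda_t/2,\label{probA}\\
P(E_j)\ge\theta_t2^{-t}/4,\qquad P(E'_j)\ge\theta_t\eta2^{-t}/4\qquad(j\ne0).\label{probB}
\end{gather}

Suppose that epoch $t$ is regular. If $a^1_0=0$, the loss is $3$ on $E'_{\pm1}$ and at least $64\eta$ on $E_0$. If $a^1_0=h$, it is $2$ on $E'_{\pm1}$ and at least $1+64\eta$ on $E_0$. The bounds on $E_0$ hold for every $a^2_0$, because $64\eta\le1$. By \eqref{probA}, the expected loss at $t$ is at least $\theta_tL_t$.

Suppose that epoch $t$ is not regular. We claim that the expected loss at $t$ is at least $16\theta_t\eta2^{-t}$. If not, \eqref{probB} shows that for every $j\ne0$ the loss is less than $64\eta$ on $E_j$ and less than $64$ on $E'_j$. The first bound forces $\ell=\chi=0$ on $E_j$. Hence $a^1_j=a^2_j\in\{+,-\}$ for $j\ne0$. It also gives $a^2_t=+$ and $a^2_{-t}=-$, since $x(t)=\pm$ on $E_{\pm t}$. The second bound says that $a^1_{j-\sgn j}$ is not the sign opposite to $a^2_j$. By induction inward from $j=\pm t$, both $a_j^1$ and $a_j^2$ equal the sign of $j$ for all $j\ne0$. The cases $j=\pm1$ then exclude both signs for $a^1_0$. So epoch $t$ is regular, a contradiction.

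Since $L_u\le8\eta2^{-u}$, we have $\beta^t\cdot16\theta_t\eta2^{-t}\ge\sum_{u\ge t}\beta^u\theta_uL_u$. All losses are nonnegative. Whether or not there is a first irregular epoch, the total discounted loss is thus at least
\[
\sum_{t\ge1}\beta^t\theta_tL_t\ge\sum_{t\ge1}\beta^tL_t-\sum_{t\ge1}t\eta\cdot8\eta2^{-t}=\sum_{t\ge1}\beta^tL_t-16\eta^2 .
\]
With Step 2, this proves \eqref{formula}.

\emph{Step 4: The fractional power.} Write $L_t=64\eta\nu_t+3\lambda_t-(\lambda_t-\nu_t)^+$. The first two terms are linear in $\eta$, and $\lambda_1\le\nu_1$. So $V(0)=0$ and, for a constant $\alpha$,
\[
V(\eta)=\alpha\eta+\sum_{t\ge2}(\beta/2)^t\bigl((1-p)\eta-2p\rho^{t-1}\bigr)^++O(\eta^2).
\]
Let $T$ be the first index with a positive summand, so that $\rho^T=\Theta(\eta)$. The positive part is always at most $\eta$, and for $t>T$ it is at least $(1-\rho)(1-p)\eta$. As $\beta/2=\rho^\gamma$, the sum is $\Theta(\eta\rho^{\gamma T})=\Theta(\eta^{1+\gamma})$. This dominates $O(\eta^2)$ and proves (ii).

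Finally, follower 2's policy in Step 2 has memory 2: he plays $x(1)$ at epoch 1, repeats his previous plan afterwards, and copies his message about the coin. If this policy is fixed, follower 1's best-response value lies between the value of the pair in Step 2 and $V(\eta)$. It therefore also satisfies \eqref{formula}.
\end{proof}

\begin{proof}[PROOF OF PROPOSITION \ref{positive}]
Let $\bar R(s,a)$ be the common reward averaged over the leader's action. Let $u_\epsilon(s)$ be the value of $\delta^*$ from state $s$ at an epoch $t\ge1$, before the messages are drawn. Put $G_\epsilon(s,a)=\bar R(s,a)+\beta\sum_{s'}\bar P(s'|s,a)u_\epsilon(s')$. This is continuous in $\epsilon$, and at $\epsilon=0$ it is the optimal action-value function. For every pair $\delta$, telescoping gives
\[
v^F_\delta(\epsilon)=E\,G_\epsilon(s_0,a(0))+\sum_{t\ge1}\beta^tE\bigl[G_\epsilon(s(t),a(t))-u_\epsilon(s(t))\bigr].
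\]
Fix $t\ge1$, and condition on everything before epoch $t$ and on the followers' private randomization. The law of $s(t)$ is then a row $\mu$ of $\bar P$, and follower $i$ plays $f_i(o^i(t))$ for some map $f_i$. The bracket has conditional expectation $J_\epsilon(\mu,f)-J_\epsilon(\mu,a^*)$, where
\[
J_\epsilon(\mu,f)=\sum_s\mu(s)\,E\bigl[G_\epsilon(s,f_1(o^1),f_2(o^2))\bigm|s\bigr].
\]
Since $\mu$ has full support and $a^*(s)$ is unique, $J_0(\mu,f)<J_0(\mu,a^*)$ for every $f\ne a^*$. There are finitely many pairs $(\mu,f)$, so all these inequalities persist for small $\epsilon$. Likewise $a^*(s_0)$ remains the unique maximizer of $G_\epsilon(s_0,\cdot)$. Hence $\delta^*$ is optimal, and every optimal pair almost surely takes the actions that $\delta^*$ prescribes.
\end{proof}

\section*{Appendix B: Parameters for the Examples}

In both examples the leader has a single action and $\epsilon_1=\epsilon_2=\eta$. We write $x=s^L_2$ for the component that follower 2 sees and reports on channel 1.

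\medskip
\noindent\textbf{Example \ref{exone}.} Here $x\in\{+,-,*\}$ and $x(0)=*$. At epoch 1, $x$ moves to $+$ or $-$ with equal probability, and it stays there. The other state components are constant, and follower 2 has a single action. An error on channel 1 turns $+$ into $-$, turns $-$ into $+$ or $*$ with equal probability, and turns $*$ into $+$. Follower 1 chooses $a\in\{+,-\}$. His reward $r(x,a)$ is subject only to the open conditions
\[
g_+=r(+,+)-r(+,-)>0,\qquad g_-=r(-,-)-r(-,+)>0 .
\]

\medskip
\noindent\textbf{Example \ref{exteam}.} Put $p=1/64$ and $\rho=(\beta/2)^{1/\gamma}$.

\emph{States.} The components are $y=s^L_1\in\{0,1\}$, $x\in\{+,-,0,*\}$ and $s^F\in\{\text{start},\text{on},\text{off}\}$. The initial state is $(0,0,\text{start})$.

\emph{Actions.} Follower 1 chooses $a^1\in\{+,-,0,h\}$, where $0$ means standing down and $h$ means hedging. Follower 2 chooses a plan $a^2\in\{+,-,0\}$ and a guess of $y$.

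\emph{Transitions.} At each $t\ge1$, $y(t)$ is a fresh fair coin. At epoch 1 the game is on, and $x(1)$ equals $0$ with probability $p$ and each sign with probability $(1-p)/2$. Afterwards a sign persists with probability $1/2$ and otherwise becomes $0$. The values $0$ and $*$ are absorbing, and $*$ is never reached. Independently of these moves, a game that is on stays on with probability $\phi(a^1)\psi(a^2)$, and otherwise it is off forever. Here
\[
\phi(\pm)=1,\quad\phi(0)=\phi(h)=\tfrac12,\qquad\psi(\pm)=1,\quad\psi(0)=\rho .
\]

\emph{Errors.} An error on channel 1 turns $+$, $-$ and $*$ into $0$, and turns $0$ into $*$. An error on channel 2 reverses the coin.

\emph{Rewards.} The reward is zero unless the game is on. While it is on, $r^F$ is the negative of the loss
\[
\ell(a^1,a^2)+\chi(x,a^2)\,\mathbf 1\{\text{the guess of $y$ is wrong}\}.
\]
We set $\chi(x,a^2)=64$ if $a^2=0$ or if $x$ and $a^2$ are opposite signs, and $\chi(x,a^2)=0$ otherwise. The function $\ell$ is given by
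\[
\begin{array}{c|ccc}
 & a^2=+ & a^2=- & a^2=0\\\hline
a^1=+ & 0 & 64 & 64\\
a^1=- & 64 & 0 & 64\\
a^1=0 & 3 & 3 & 0\\
a^1=h & 2 & 2 & 1
\end{array}
\]

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Blackwell, D. (1962). Discrete dynamic programming. \emph{Annals of Mathematical Statistics} 33, 719--726.
\item Chang, Y., M. F. Keblis, R. Li, E. Iakovou and C. C. White III (2019). The value of misinformation and disinformation. arXiv:1901.01464.
\item Danskin, J. M. (1967). \emph{The Theory of Max-Min and Its Application to Weapons Allocation Problems}. Springer.
\item Demirci, Y. E., A. D. Kara and S. Y\"uksel (2025). Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.
\item Golowich, N., A. Moitra and D. Rohatgi (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
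\item Han, G. and B. Marcus (2007). Derivatives of entropy rate in special families of hidden Markov chains. \emph{IEEE Transactions on Information Theory} 53(7).
\item Kara, A. D. and S. Y\"uksel (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{Journal of Machine Learning Research} 23, 1--46.
\item Kraske, B., Q. H. Ho, F. Rossi, M. Lahijanian and Z. Sunberg (2026). Robustness analysis of POMDP policies to observation perturbations. arXiv:2604.21256.
\item Littman, M. L., A. R. Cassandra and L. P. Kaelbling (1995). Learning policies for partially observable environments: Scaling up. \emph{International Conference on Machine Learning}.
\item Ortiz, O. L., A. L. Erera and C. C. White III (2013). State observation accuracy and finite-memory policy performance. \emph{Operations Research Letters} 41.
\item Ross, S., M. Izadi, M. Mercer and D. Buckeridge (2009). Sensitivity analysis of POMDP value functions. \emph{International Conference on Machine Learning and Applications}.
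\item Rubinstein, A. (1989). The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{American Economic Review} 79, 385--391.
\item Schweitzer, P. J. (1968). Perturbation theory and finite Markov chains. \emph{Journal of Applied Probability} 5, 401--413.
\item Song, Y., D. Rohatgi, A. Singh and J. A. Bagnell (2025). To distill or decide? Understanding the algorithmic trade-off in partially observable reinforcement learning. arXiv:2510.03207.
\item Zuk, O., E. Domany, I. Kanter and M. Aizenman (2006). Taylor series expansions for the entropy rate of hidden Markov processes. \emph{IEEE International Conference on Communications}.
\end{list}}

\end{document}
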